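\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\zer}{zer}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sffamily A SHORT CONVERGENCE PROOF FOR DOUGLAS--RACHFORD
SPLITTING OF EQUILIBRIUM PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

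\begin{document}
\maketitle

\begin{abstract}
\noindent
Brice\~no-Arias proved that the relaxed, inexact Douglas--Rachford
method converges weakly to an equilibrium of the sum of two monotone
bifunctions. We give an elementary proof of the full theorem which
uses no monotone operator theory. The delicate part of the theorem is
the weak convergence of the shadow sequence. We obtain it by adding
the two inequalities which say that the reflected resolvents are
nonexpansive. The same argument proves Svaiter's theorem on monotone
inclusions, with relaxations and errors.

\medskip\noindent
\emph{Keywords:} demiclosedness, Douglas--Rachford splitting,
equilibrium problem, nonexpansive operator, shadow sequence

\smallskip\noindent
\emph{MSC:} Primary: 47J25, 47H09. Secondary: 47J20, 90C33
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $\HH$.
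An equilibrium of a bifunction $H\colon C\times C\to\RR$ is a point of
\begin{equation}
S_H=\{s\in C\mid(\forall y\in C)\ \ H(s,y)\geq0\}.
\end{equation}
Minimizers, saddle points, and solutions of variational inequalities
can all be described in this way \cite{Blum94,ComH05}. The usual
hypotheses are the following.

\begin{assumption}\label{a:1}
For all $x$, $y$, and $z$ in $C$:
\begin{enumerate}
\item $H(x,x)=0$;
\item $H(x,y)+H(y,x)\leq0$;
\item $H(x,\cdot)$ is convex and lower semicontinuous;
\item $\limsup_{\varepsilon\downarrow0}
H((1-\varepsilon)x+\varepsilon z,y)\leq H(x,y)$.
\end{enumerate}
\end{assumption}

Splitting methods solve the next problem by treating its two terms
separately.

\begin{problem}\label{prob:1}
Given $F,G\colon C\times C\to\RR$ which satisfy Assumption~\ref{a:1}
and for which $S_{F+G}\neq\varnothing$, find a point of $S_{F+G}$.
\end{problem}

Moudafi \cite{Moud09} gave splitting methods for Problem~\ref{prob:1}
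which converge in the ergodic sense. Brice\~no-Arias
\cite[Theorem~3.2]{Bric12} then showed that, if $\spa(C-C)$ is closed,
the Douglas--Rachford method converges weakly to a solution without
averaging. His proof passes to an auxiliary monotone inclusion and
imports four results: the maximal monotonicity of the operator
attached to a bifunction, the Attouch--Brezis sum rule, the
convergence of the inexact Krasnosel'ski\u{\i}--Mann iteration, and a
closedness theorem for pairs of maximally monotone graphs.

We prove the same theorem, stated below as Theorem~\ref{t:main},
without quoting any of these. The auxiliary operators are not needed.
The closedness theorem is replaced by Lemma~\ref{l:key}, whose proof
consists in adding two inequalities and taking a limit. This lemma
also does the work of the demiclosedness principle in the
Krasnosel'ski\u{\i}--Mann argument, so that the iterates and their
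shadows are treated in a single step. The remaining steps are
classical, and we write them out in full. We take for granted only
basic functional analysis (weak compactness, Baire's theorem, and
separation of convex sets) and the existence of the resolvents, which
is needed to state the algorithm.

Section~\ref{sec:2} matches the solutions of Problem~\ref{prob:1} with
the fixed points of a composition of two nonexpansive operators.
Section~\ref{sec:3} reviews the earlier convergence proofs and then
gives ours.

\medskip\noindent
{\bf Notation and preliminaries}\\
We write $\scal{\cdot}{\cdot}$ for the inner product, $\to$ and
$\weakly$ for strong and weak convergence, and $\Fix T$ for the set of
fixed points of $T$. Nonexpansive means $1$-Lipschitz. Expanding the
square gives Opial's identity \cite{Opia67}: if $v_n\weakly v$, then
\begin{equation}\label{e:opial}
(\forall w\in\HH)\quad
\|v_n-w\|^2-\|v_n-v\|^2=\|v-w\|^2+2\scal{v_n-v}{v-w}\to\|v-w\|^2.
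\end{equation}

Let $H$ satisfy Assumption~\ref{a:1}. By \cite{Blum94} (see
\cite[Lemma~2.12]{ComH05}), for every $x\in\HH$ there exists $z\in C$
such that
\begin{equation}\label{e:res}
(\forall y\in C)\quad H(z,y)+\scal{z-x}{y-z}\geq0.
\end{equation}
Suppose that $z'$ corresponds to $x'$ in the same way. Take $y=z'$ in
the inequality for $z$, take $y=z$ in the one for $z'$, and add. By
Assumption~\ref{a:1}(ii),
\begin{equation}\label{e:firm}
\|z-z'\|^2\leq\scal{x-x'}{z-z'},\quad\text{that is,}\quad
\|(2z-x)-(2z'-x')\|\leq\|x-x'\|.
\end{equation}
Thus $z$ is unique, and both the resolvent $J_H\colon x\mapsto z$ and
the reflection $R_H=2J_H-\Id$ are nonexpansive.

\section{Fixed points and equilibrium problems}\label{sec:2}

In this section $F$ and $G$ are as in Problem~\ref{prob:1} and
$\gamma>0$. The bifunctions $\gamma F$ and $\gamma G$ satisfy
Assumption~\ref{a:1}, and we set $T=R_{\gamma F}R_{\gamma G}$. By the
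definition of the reflections,
\begin{equation}\label{e:T}
T-\Id=2(J_{\gamma F}R_{\gamma G}-J_{\gamma G}).
\end{equation}

\subsection{Solutions associated to fixed points}

The first proposition is the standard description of the
Douglas--Rachford fixed points (cf.\ \cite[Lemma~2.6]{Comb04}),
written for bifunctions.

\begin{proposition}\label{p:1}
Let $s\in C$ and $u\in\HH$, and set $x=s-u$. Then
\begin{equation}\label{e:sand}
(\forall y\in C)\quad
-\gamma G(s,y)\leq\scal{y-s}{u}\leq\gamma F(s,y)
\end{equation}
if and only if $J_{\gamma G}x=s$ and $Tx=x$. In particular,
$J_{\gamma G}(\Fix T)\subset S_{F+G}$.
\end{proposition}

\begin{proof}
By \eqref{e:res}, the left half of \eqref{e:sand} says that
$J_{\gamma G}(s-u)=s$, and the right half says that
$J_{\gamma F}(s+u)=s$. When the former holds, $R_{\gamma G}x=s+u$, so
the latter is equivalent to $Tx=x$ by \eqref{e:T}. Finally, if
$x\in\Fix T$, then \eqref{e:sand} holds with $s=J_{\gamma G}x$ and
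$u=s-x$, and its outer terms give $s\in S_{F+G}$.
\end{proof}

\subsection{Fixed points associated to solutions}

For the converse we must produce $u$. In \cite[Theorem~2.2]{Bric12} it
comes from the sum rule of Attouch and Brezis \cite{Atto86}. The
classical Baire category argument for such rules is short in the
present case, so we give it directly.

\begin{proposition}\label{p:2}
Suppose that $V=\spa(C-C)$ is closed, and let $s\in S_{F+G}$. Then
\eqref{e:sand} holds for some $u\in V$. In particular,
$\Fix T\neq\varnothing$.
\end{proposition}

\begin{proof}
Set $f=\gamma F(s,\cdot)$ and $g=\gamma G(s,\cdot)$, so that
$f(s)=g(s)=0$ and $f+g\geq0$ on $C$. The set
\[
K=\{y\in C\mid f(y)\leq1,\ g(y)\leq1,\ \|y-s\|\leq1\}
\]
is closed, convex, and bounded, hence weakly compact. Therefore $K-K$
is closed, convex, and symmetric. For every $y\in C$, convexity gives
$s+(y-s)/m\in K$ for all large integers $m$. So the vector subspace
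$\bigcup_{m\geq1}m(K-K)$ contains $C-C$ and equals $V$. By Baire's
theorem $K-K$ has an interior point in $V$. Being convex and
symmetric, it is a neighborhood of $0$ in $V$.

Now consider the convex set
\[
W=\{(y-z,t)\mid y\in C,\ z\in C,\ t>f(y)+g(z)\}\subset V\times\RR.
\]
It misses $(0,0)$ because $f+g\geq0$. It contains
$(K-K)\times\left]2,+\infty\right[$, so $(0,3)$ is an interior point.
Separation gives a nonzero $(u,\alpha)\in V\times\RR$ such that
$\scal{v}{u}\leq\alpha t$ for all $(v,t)\in W$. This inequality is
strict at the interior point $(0,3)$. Hence $\alpha>0$, and we may
assume that $\alpha=1$. Thus
\[
(\forall y\in C)(\forall z\in C)\quad\scal{y-z}{u}\leq f(y)+g(z).
\]
The choices $z=s$ and $y=s$ give the two halves of \eqref{e:sand}, and
$s-u\in\Fix T$ by Proposition~\ref{p:1}.
\end{proof}

\section{The algorithm and its convergence}\label{sec:3}

For two maximally monotone operators, Lions and Mercier \cite{Lion79}
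proved that the Douglas--Rachford iterates converge weakly.
Relaxations and errors were added in \cite{Ecks92,Comb04}. The
solution, however, is the image of the limit under a resolvent, and
resolvents need not be weakly sequentially continuous. Whether the
images of the iterates, called shadows, converge weakly remained open
until the work of Svaiter \cite{Svai11}.

Several proofs have appeared since. Svaiter's streamlined version
\cite{Svai18} covers the exact unrelaxed method and quotes a
closedness theorem of Bauschke \cite{Baus09} for pairs of maximally
monotone graphs. A theorem of this kind
\cite[Corollary~25.5]{Livre1} is also the tool in \cite{Bric12}, and
it is still the tool in the recent paper \cite{Bric26}. Bauschke and
Moursi \cite[Section~6]{Baus17} argue in the graph of the product of
the two operators, while \cite[Section~6.2]{Comb24} and
\cite[Chapter~9]{Clas20} embed the problem in a larger monotone
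inclusion. The work closest to ours is that of Bauschke \cite{Baus13},
who extends Browder's demiclosedness principle \cite{Brow68} to
several operators. He does so by means of Minty's correspondence, a
limit theorem of Brezis for maximally monotone graphs, and a pair of
orthogonal affine subspaces of a product space.

The statement of the next lemma is a special case of
\cite[Theorem~3.2]{Baus13}. Our contribution is its proof, which needs
none of these tools.

\begin{lemma}\label{l:key}
Let $P,Q\colon\HH\to\HH$ be nonexpansive. Suppose that $x_n\weakly x$,
$Px_n\weakly r$, and $QPx_n-x_n\to0$. Then $r=Px$ and $x=Qr$.
\end{lemma}

\begin{proof}
Since $P$ and $Q$ are nonexpansive,
\[
\|Px_n-Px\|^2+\|QPx_n-Qr\|^2\leq\|x_n-x\|^2+\|Px_n-r\|^2.
\]
The sequences are bounded, so replacing $QPx_n$ by $x_n$ changes the
left side by $o(1)$. Hence
\[
\big(\|Px_n-Px\|^2-\|Px_n-r\|^2\big)
+\big(\|x_n-Qr\|^2-\|x_n-x\|^2\big)\leq o(1).
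\]
By \eqref{e:opial}, the limit is $\|r-Px\|^2+\|x-Qr\|^2\leq0$.
\end{proof}

\begin{remark}
This is Opial's proof \cite{Opia67} of the ordinary demiclosedness
principle, applied to the nonexpansive map $(x,r)\mapsto(Qr,Px)$ of
$\HH\times\HH$ and its approximate fixed points $(x_n,Px_n)$. No
extension of that principle is therefore required. Encoding a
composition by a cyclic shift in a product space is a known device;
see, e.g., \cite{BMMW12}. We are not aware of an earlier use of it for
the shadow sequence.
\end{remark}

We now insert Lemma~\ref{l:key} into the usual
Krasnosel'ski\u{\i}--Mann argument. The estimates are classical
(see \cite{Groe72} and \cite[Lemma~5.1]{Comb04}), and the lemma adds
the conclusion $Px_n\weakly Px$ with no further work.

\begin{theorem}\label{t:km}
Let $P,Q\colon\HH\to\HH$ be nonexpansive, and suppose that $T=QP$ has
a fixed point. Let $(\mu_n)_{n\in\NN}$ in $[0,1]$ and
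$(e_n)_{n\in\NN}$ in $\HH$ satisfy $\sum_n\mu_n(1-\mu_n)=+\infty$ and
$\sum_n\|e_n\|<+\infty$. Let $x_0\in\HH$ and
\begin{equation}\label{e:km}
(\forall n\in\NN)\quad x_{n+1}=x_n+\mu_n(Tx_n-x_n)+e_n.
\end{equation}
Then $Tx_n-x_n\to0$, and $(x_n,Px_n)\weakly(x,Px)$ for some
$x\in\Fix T$.
\end{theorem}

\begin{proof}
Set $\delta_n=\|Tx_n-x_n\|$ and
$w_n=(1-\mu_n)x_n+\mu_nTx_n=x_{n+1}-e_n$. For every $p\in\Fix T$,
\begin{align}
\|w_n-p\|^2
&=(1-\mu_n)\|x_n-p\|^2+\mu_n\|Tx_n-p\|^2-\mu_n(1-\mu_n)\delta_n^2
\nonumber\\
&\leq\|x_n-p\|^2-\mu_n(1-\mu_n)\delta_n^2.\label{e:fejer}
\end{align}
Moreover,
$\|Tw_n-w_n\|\leq\|w_n-x_n\|+\|Tx_n-w_n\|=\delta_n$, and $T-\Id$ is
$2$-Lipschitz. Therefore
\[
\|x_{n+1}-p\|\leq\|x_n-p\|+\|e_n\|
\quad\text{and}\quad
\delta_{n+1}\leq\delta_n+2\|e_n\|.
\]
Both $(\|x_n-p\|)_{n\in\NN}$ and $(\delta_n)_{n\in\NN}$ converge,
since they become nonincreasing when $2\sum_{k\geq n}\|e_k\|$ is added
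to them. With $M=\sup_n\|x_n-p\|$, we have
$\|w_n-p\|^2\geq\|x_{n+1}-p\|^2-2M\|e_n\|$, so \eqref{e:fejer}
telescopes to
\[
\sum_{n}\mu_n(1-\mu_n)\delta_n^2
\leq\|x_0-p\|^2+2M\sum_{n}\|e_n\|<+\infty.
\]
As $\sum_n\mu_n(1-\mu_n)=+\infty$, the limit of $(\delta_n)_{n\in\NN}$
is $0$.

The sequence $(x_n,Px_n)_{n\in\NN}$ is bounded. By Lemma~\ref{l:key},
each of its weak sequential cluster points has the form $(x,Px)$ with
$x\in\Fix T$. Let $(x,Px)$ and $(x',Px')$ be two of them. Then
$\|x_n-x'\|^2-\|x_n-x\|^2$ converges. By \eqref{e:opial}, its limit is
$\|x-x'\|^2$ along one subsequence and $-\|x-x'\|^2$ along another.
Hence $x=x'$, and the whole sequence converges weakly.
\end{proof}

We can now prove \cite[Theorem~3.2]{Bric12}, with its hypotheses and
conclusions unchanged.

\begin{theorem}[Brice\~no-Arias]\label{t:main}
In Problem~\ref{prob:1}, assume that $\spa(C-C)$ is closed. Fix
$\gamma>0$, a sequence $(\lambda_n)_{n\in\NN}$ in $\left]0,2\right[$,
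and sequences $(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ in $\HH$ with
\begin{equation}\label{e:hyp}
b_n\weakly0,\qquad
\sum_{n\in\NN}\lambda_n(2-\lambda_n)=+\infty,\qquad
\sum_{n\in\NN}\lambda_n(\|a_n\|+\|b_n\|)<+\infty.
\end{equation}
Starting from any $x_0\in\HH$, iterate
\begin{equation}\label{e:DR}
(\forall n\in\NN)\quad
\begin{cases}
y_n=J_{\gamma G}x_n+b_n\\
z_n=J_{\gamma F}(2y_n-x_n)+a_n\\
x_{n+1}=x_n+\lambda_n(z_n-y_n).
\end{cases}
\end{equation}
Then, for some $x\in\Fix(R_{\gamma F}R_{\gamma G})$:
\begin{enumerate}
\item $J_{\gamma G}x\in S_{F+G}$;
\item $R_{\gamma F}(R_{\gamma G}x_n)-x_n\to0$;
\item $x_n\weakly x$;
\item $y_n\weakly J_{\gamma G}x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P=R_{\gamma G}$ and $Q=R_{\gamma F}$. By Proposition~\ref{p:2},
$T=QP$ has a fixed point. Since $2y_n-x_n=Px_n+2b_n$, identity
\eqref{e:T} turns \eqref{e:DR} into \eqref{e:km} with
$\mu_n=\lambda_n/2$ and
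\[
e_n=\lambda_n\big(J_{\gamma F}(Px_n+2b_n)-J_{\gamma F}(Px_n)
+a_n-b_n\big).
\]
Here $\|e_n\|\leq\lambda_n(\|a_n\|+3\|b_n\|)$, so Theorem~\ref{t:km}
applies by \eqref{e:hyp}. It yields $x\in\Fix T$ for which (ii) and
(iii) hold and $Px_n\weakly Px$. Proposition~\ref{p:1} gives (i).
Finally,
\[
y_n=\tfrac12(x_n+Px_n)+b_n\weakly\tfrac12(x+Px)=J_{\gamma G}x,
\]
which is (iv).
\end{proof}

\begin{remark}
The closedness of $\spa(C-C)$ served only to find one pair
$(s,u)\in C\times\HH$ satisfying \eqref{e:sand}. Theorem~\ref{t:main}
therefore holds whenever such a pair exists. This is the extension
noted in \cite[Remark~3.3]{Bric12}.
\end{remark}

\begin{remark}
The argument also proves the relaxed inexact form of Svaiter's theorem
given in \cite[Theorem~3.1]{Bric12}. Let $A$ and $B$ be maximally
monotone operators on $\HH$ such that
$\zer(A+B)=\{s\in\HH\mid0\in As+Bs\}$ is nonempty. The resolvents
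$J_{\gamma A}=(\Id+\gamma A)^{-1}$ and
$J_{\gamma B}=(\Id+\gamma B)^{-1}$ are defined on all of $\HH$ by
Minty's theorem \cite{Mint62}, and they satisfy \eqref{e:firm} by
monotonicity. The inclusions $-u\in\gamma Bs$ and $u\in\gamma As$ say
that $J_{\gamma B}(s-u)=s$ and $J_{\gamma A}(s+u)=s$. As in
Proposition~\ref{p:1}, it follows that
\[
J_{\gamma B}\big(\Fix(R_{\gamma A}R_{\gamma B})\big)
=\zer(A+B)\neq\varnothing.
\]
With this identity in place of Propositions~\ref{p:1} and~\ref{p:2},
the proof of Theorem~\ref{t:main} gives (i)--(iv) with $F$, $G$, and
$S_{F+G}$ replaced by $A$, $B$, and $\zer(A+B)$.
\end{remark}

\end{document}
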